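# ON THE ONSET OF SPECKLE IN THE EM ITERATION FOR A CLASS OF MILDLY ILL-POSED INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the multiplicative (EM, Richardson–Lucy) iteration for a positive integral equation of the first kind whose right-hand side is known only through $N$ independent counts. The equation is posed on the $d$-dimensional torus. Kernel, solution and starting function lie between positive constants, and the operator is injective and elliptic of order $-r$, with $r>d$, or with $r=d=1$ for a kernel with a jump. Put $n_c=N^{2r/(2r+d)}$.

The first part of the paper shows that, after a number of steps proportional to $n_c$, the iterate magnified around a randomly chosen point converges in law to a stationary random field. This field comes from the unique stationary solution of a nonlinear evolution equation driven by white noise. Up to local units of length and time, it depends only on the principal symbol of the operator. The second part determines the limit of the $L_1$ error along the whole iteration. For every stopping index $n\to\infty$, data-dependent or not, the iterate is consistent exactly when $n/n_c\to0$. Its fitted right-hand side is asymptotically equivalent to that of the maximum likelihood estimate exactly when $n/n_c\to\infty$. The model problem of Mülthei and Schorr, with positive background, is a special case.

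## 1. INTRODUCTION

In counting experiments an unknown density $f^*$ is commonly related to the density $g$ of the recorded events by

$$Kf^*(x):=\int k(x,y)f^*(y)\,dy=g(x),\tag{1.1}$$

and only a finite sample from $g$ is available. The standard non-negative method for (1.1) is the iteration of Richardson [2], Lucy [3], Shepp and Vardi [4], and Kondor [5]. In practice the iterates first improve, then become grainy, and finally break up into spikes. We ask when this break-up occurs and what law it follows.

Mülthei and Schorr [1] connected the continuous iteration with the maximization of a concave log-likelihood. For a model problem whose kernel jumps on the diagonal, they found the exact rate of convergence $1-1/m^2$ on a grid of $m$ points. In their computations, an iterate stopped early could be better than the limit. Their rate suggests that details of width $1/m$ develop after about $m^2$ steps. For this kernel the noise in such details is as large as $f^*$ when $m\approx N^{1/3}$. One therefore expects a transition after $N^{2/3}$ steps, at which linearization around $f^*$ is no longer justified.

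Earlier work deals with the two sides of this transition. On the early side, Resmerita, Engl and Iusem [7] analysed a discrepancy principle for deterministic errors; see also the survey [8]. Barrett, Wilson and Tsui [9] expanded in the noise and obtained an approximately log-normal law for the values of the iterates. On the late side, Pouchol and Verdier [10] explained the spikes, for finitely many detectors, by the sparsity of the maximizers. Local limit laws for the maximizer over monotone, convex and multiply monotone densities are given in [11], [12] and [13], the last conditional on an interpolation conjecture. None of these works describes the iterates in between.

Here we obtain that description for a class of elliptic operators in any dimension, without any smoothness assumption on $f^*$. The method is to view the iterate from a random point and to identify the limit by a uniqueness theorem for stationary fields. This point of view is borrowed from stochastic homogenization [14]. The uniqueness proof adapts the contraction argument for monotone operators [15]. The limit equation is a continuous-time, whole-space relative of the entropic Landweber method [16].

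Section 2 states the assumptions, and section 3 introduces the limit equation. Section 4 contains the estimates. The limit theorem is proved in section 5, and its consequences for the number of iterations in section 6. In section 7 we return to the model problem.

## 2. THE ITERATIVE METHOD

We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $\alpha$ be a smooth function without zeros on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $-r$, with $\alpha(-\xi)=\overline{\alpha(\xi)}$. We suppose that

$$r>d,\qquad\text{or}\qquad r=d=1\ \text{ and }\ \alpha(\xi)=1/(i\xi).$$

Let $A$ and $A^*$ be the Fourier multipliers with symbols $\alpha$ and $\bar\alpha$. On $\mathbb T$ they annihilate constants. The norm of the Sobolev space $H^s(\mathbb T)$ is written $\|\cdot\|_{(s)}$.

For $r>d$ let $B$ be the Besov space $B^r_{1,\infty}(\mathbb T)$. For $r=d=1$ let $B$ be the space of everywhere defined functions of bounded variation. We normalize so that $\|\varphi\|_\infty\le\|\varphi\|_B$, and use the following standard facts ([18], chapter 2; [19], section 3.3; [20], theorem 2.7.5).

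- (B1) $B$ is a Banach algebra, and composition with a smooth function preserves bounded subsets of $B$.
- (B2) The unit ball of $B$ is covered by $\exp(C\varepsilon^{-d/r})$ brackets of $L_2$-width $\varepsilon$. It is relatively compact in $L_1$, and equicontinuous if $r>d$.
- (B3) The part of $\varphi\in B$ with frequencies $|\xi|\ge R$ has $L_2$-norm at most $CR^{d/2-r}\|\varphi\|_B$.

Throughout the paper we assume:

(a) The measurable kernel $k$ lies between two positive constants, and $\int k(x,y)\,dx=1$. The functions $k(\cdot,y)$ and $k(x,\cdot)$ form a bounded subset of $B$, and $k(x,\cdot)$ is upper semicontinuous.

(b) $c\|m\|_{(-r)}\le\|Km\|_2\le C\|m\|_{(-r)}$ for all signed measures $m$. There is a real measurable function $\beta$, with $|\beta|$ between two positive constants, such that $S:=K-\beta A$ is compact from $H^{-r}$ to $L_2$.

(c) The probability densities $f^*$ and $f_0$ are measurable and lie between two positive constants.

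Examples are given in section 7. Let $P_N$ be the empirical measure of $N$ independent observations with density $g=Kf^*$. Poisson data reduce to this case by conditioning on the total count. With $K^*\lambda(y):=\int k(x,y)\lambda(dx)$, the iteration is

$$f_{n+1}=G(f_n),\qquad G(f):=f\,T(f),\qquad T(f):=K^*(P_N/Kf).\tag{2.1}$$

All iterates are probability densities, and $T(f)$ lies between two fixed positive constants. For a probability measure $\mu$ we put

$$\Lambda(\mu):=\int\ln(K\mu/g)\,dP_N,\qquad u_\mu:=K\mu-g.$$

By (a), $\Lambda$ attains its maximum. We denote by $\mu^\circ$ any measurably chosen maximizer.

The scales of the problem are

$$h:=N^{-1/(2r+d)},\qquad\tau:=h^{2r}=1/n_c,$$

and the local coefficients are the functions

$$\sigma:=|\beta|/\sqrt g,\qquad\ell:=(\sigma f^*)^{-2/(2r+d)},\qquad\gamma:=f^*\ell^d.\tag{2.2}$$

Constants $c,C$ do not depend on $N$ or on the iteration index.

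## 3. THE LIMIT EQUATION

One step of (2.1) adds approximately $K^*((P_N-Kf_n)/g)$ to $\theta_n:=\ln(f_n/f^*)$. At distances of order $h$, the counts fluctuate like white noise of size $h^r$, and $K$ acts like $h^r\beta A$. In the time $t=n\tau$ this suggests the equation

$$\theta_t=\sigma t\,A^*W-\sigma^2f^*\int_0^tA^*A\,e^{\theta_{t'}}\,dt'\qquad\text{on }\mathbb R^d,\tag{3.1}$$

with frozen coefficients and a spatial white noise $W$. We now give it a precise meaning.

Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R^d\setminus\{0\}$. The operators $A$ and $A^*$ are bijections of $\mathcal S_0$. For convolution kernels we write $\varphi_L:=L^{-d}\varphi(\cdot/L)$. Fix an even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$, $\hat\kappa=1$ for $|\xi|\le1$, and $\hat\kappa=0$ for $|\xi|\ge2$. Then $\kappa_\varepsilon-\kappa_L\in\mathcal S_0$.

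Let $\Omega$ be a standard probability space with a measurable, measure-preserving action of $\mathbb R^d$. A random variable $X$ is identified with the stationary *field* $s\mapsto X(s\cdot\omega)$. We write $\langle X,\varphi\rangle:=\int X(s)\varphi(s)\,ds$ and $\|X\|_\Omega^2:=EX^2$.

For $X$ in $L_1(\Omega)$ or $L_2(\Omega)$ we have, in the same space, $X*\kappa_\varepsilon\to X$ as $\varepsilon\to0$ and $X*\kappa_L\to\overline X$ as $L\to\infty$. Here the *spatial mean* $\overline X$ is the conditional expectation given the invariant events. The spectral theorem gives

$$\|\langle X,\varphi\rangle\|_\Omega\le\|\hat\varphi\|_\infty\|X\|_\Omega.\tag{3.2}$$

Equations involving $A$ are always tested on $\mathcal S_0$. Thus $X=A^*p$ means $\langle X,\varphi\rangle=\langle p,A\varphi\rangle$ for $\varphi\in\mathcal S_0$, and this determines $X-\overline X$. A white noise is a linear map $\varphi\mapsto\langle W,\varphi\rangle$ on $\mathcal S_0$, commuting with translations, such that $\langle W,\varphi\rangle$ is centred normal with variance $\|\varphi\|_2^2$.

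In (3.1), let $\sigma$ and $f^*$ be invariant random variables which lie between positive constants and are independent of $W$. A *stationary solution* is a family of integrable fields $\theta_t$, $t>0$, satisfying (3.1) and the following conditions.

i) $\rho_t:=e^{\theta_t}$ has spatial mean 1, and $t\mapsto\rho_t$ is continuous in $L_1(\Omega)$.

ii) $A\rho_t=e_t$ for a field $e_t$ with $\overline{e_t}=0$ and $\|e_t\|_\Omega^2\le C(1+1/t)$.

The field $e_t$ is determined by $\rho_t$. It is therefore weakly continuous in $t$, and $p_t:=\int_0^te_{t'}\,dt'$ exists as a Bochner integral in $L_2(\Omega)$.

**Theorem 1:** Two stationary solutions of (3.1) with the same coefficients and the same noise coincide. For $\sigma=f^*=1$ there exists a stationary solution $\Theta$, and it is a measurable function of $W$.

The proof of uniqueness rests on an integration by parts for fields which are merely integrable.

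**Lemma 1:** Let $X,V$ be integrable fields and $p,e$ square integrable fields. Suppose that $\overline V=\overline p=0$, $X=A^*p$, $e=AV$ and $XV\ge0$. Then $\overline{pe}\ge0$.

*Proof:* Choose a Schwartz function $\chi\ge0$ with integral 1 and with $\hat\chi$ supported in the unit ball. For stationary fields $F,F'$,

$$\int\chi_R|FF'|\to0\ \text{ in probability if }\ \Big(E\sup_{[0,R]^d}|F|\Big)\,E|F'|\to0.\tag{3.3}$$

Indeed, divide $\mathbb R^d$ into cubes of side $R$. Let $a_i$ be the supremum of $|F|$ and $b_i$ the average of $|F'|$ on the $i$-th cube. The integral is at most $(\sum w_ia_i)(\sum w_ib_i)$ with fixed summable weights $w_i$.

Fix $M\ge2$ and put $L=R/M$. For $\varepsilon<\min(1,L)$ we split

$$X=(X-X*\kappa_\varepsilon)+X*(\kappa_\varepsilon-\kappa_L)+X*\kappa_L$$

and consider the contribution of each term to $\int\chi_RXV$.

Let $\Gamma$ have Fourier transform $\bar\alpha(1-\hat\kappa)$. Since $2r>d$, we have $(1+|s|)^d\Gamma\in L_2$, and

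$$X-X*\kappa_\varepsilon=\varepsilon^r\,\Gamma_\varepsilon*p.\tag{3.4}$$

By the Cauchy–Schwarz inequality, the expected supremum of this field on a fixed cube is $O(\varepsilon^{r-d/2})$. By (3.3), the first contribution tends to zero in probability as $\varepsilon\to0$ for fixed $R$.

The function $F:=\chi_R\cdot\big(X*(\kappa_\varepsilon-\kappa_L)\big)$ belongs to $\mathcal S_0$ almost surely. The fields are almost surely tempered, so $e=AV$ holds simultaneously for all test functions. Hence

$$\int FV=\int e\,(A^*)^{-1}F=\int\chi_R\,e\;\big(p*(\kappa_\varepsilon-\kappa_L)\big)+\iint e(s)\,\mathcal K(s,z)\,p(s-z)\,dz\,ds,$$

where $\mathcal K$ has, in the variables $(\eta,\xi)$ dual to $(s,z)$, the Fourier transform

$$\hat\chi(R\eta)\,\big(\hat\kappa(\varepsilon\xi)-\hat\kappa(L\xi)\big)\Big(\frac{\bar\alpha(\xi)}{\bar\alpha(\xi+\eta)}-1\Big).$$

On its support, $|\eta|\le1/R$ and $|\xi|\ge M/R$. Take a smooth dyadic partition in $\xi$. As a function of $(R\eta,2^{-j}\xi)$, the piece with $|\xi|\approx2^j$ has bounded support, and it and its derivatives are $O(2^{-j}/R)$. Summation gives $\|\mathcal K\|_1\le C/M$. The double integral thus has expected absolute value at most $C\|e\|_\Omega\|p\|_\Omega/M$, uniformly in $\varepsilon$ and $R$.

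In the third contribution, $\chi_R\cdot(X*\kappa_L)$ has spectrum in $|\xi|\le3/L$. We may therefore replace $V$ by $V*\kappa_{L/3}$, which tends to zero in $L_1(\Omega)$ as $R\to\infty$. Also, $E\sup_{[0,R]^d}|X*\kappa_L|\le C_ME|X|$. By (3.3), this contribution tends to zero in probability as $R\to\infty$.

Finally, $\int\chi_R\,e\,(p-p*\kappa_L)\to\overline{pe}$ in $L_1(\Omega)$ by the mean ergodic theorem. Let $\varepsilon\to0$ and then $R\to\infty$ in $\int\chi_RXV\ge0$. By Fatou's lemma, the negative part of $\overline{pe}$ has expectation $O(1/M)$. Since $M$ is arbitrary, the lemma follows. ∎

*Proof of theorem 1:* Let $\theta,\theta'$ be two solutions. Apply lemma 1 with

$$X=\theta_t-\theta_t',\quad V=\rho_t-\rho'_t,\quad p=-\sigma^2f^*(p_t-p'_t),\quad e=e_t-e_t'.$$

It gives $E(p_t-p_t')(e_t-e_t')\le0$. Hence $\|p_t-p_t'\|_\Omega^2$ is non-increasing, and so it vanishes. By (3.1), $\theta_t-\theta_t'$ is invariant, and $\overline{\rho_t}=\overline{\rho'_t}=1$ forces it to be zero.

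A solution on some space $\Omega$ is constructed in section 5, step 3. Two copies of it which are conditionally independent given $W$ are jointly stationary, hence equal. Thus the solution is a function of $W$. This last argument is that of Yamada and Watanabe [17]. ∎

The next lemma expresses that a square integrable field cannot cancel the noise.

**Lemma 2:** Let $X$ be an integrable field such that, for all non-zero $\varphi\in\mathcal S_0$ and all $b>0$,

$$P(|\langle X,\varphi\rangle|<b)\le C_0\big(b/\|A\varphi\|_2+\|\alpha\hat\varphi\|_\infty^2/b^2\big).\tag{3.5}$$

Then the law of $X$ has no atoms, and $E|X|\ge c$, where $c>0$ depends only on $C_0$ and $\alpha$.

*Proof:* Let $\Delta_z$ be the difference operator of a fixed integer order $M>r$, with step $z\in(0,1]$ in the first coordinate. Choose $\varphi$ so that $\langle X,\varphi\rangle=\Delta_z\big(X*(\kappa_\varepsilon-\kappa_{1/\varepsilon})\big)(0)$. As $\varepsilon\to0$ this tends to $\Delta_zX$ in $L_1(\Omega)$. By homogeneity, $\|A\varphi\|_2\to c_0z^{r-d/2}$ with $c_0>0$, and $\|\alpha\hat\varphi\|_\infty\le Cz^r$. Therefore

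$$P\big(|\Delta_zX|<z^{r-d/3}\big)\le Cz^{d/6}.$$

Translations are continuous in $L_1(\Omega)$, so $P(X=x)\le\liminf_{z\to0}P(\Delta_zX=0)=0$ for every $x$. For the second claim, fix $z$ with $Cz^{d/6}\le1/2$ and use $E|\Delta_zX|\le2^ME|X|$. ∎

**Remark:** The field $\Theta_t/t=A^*(W-p_t/t)$ satisfies (3.5), by (3.2) and Chebyshev's inequality. The constant is uniform for $t\ge1$.

## 4. ESTIMATES FOR THE NOISE AND THE ITERATES

Put $\nu:=P_N-g\,dx$ and $\Xi:=K^*(\nu/g)$. Let $Y$ be uniform on $\mathbb T$ and independent of the data. For a function $F$ on $\mathbb T$ write $F^h(s):=F(Y+hs)$. Averaging over $Y$ gives

$$E\langle F^h,\varphi\rangle^2=\sum_{\xi\in2\pi\mathbb Z^d}|\hat\varphi(h\xi)|^2|\hat F(\xi)|^2.\tag{4.1}$$

Let $\Pi_b$ be the projection onto the frequencies $|\xi|\ge b/h$.

We first remove the randomness of the data. A deterministic sequence of samples, with $N\to\infty$ through any infinite set, is called *regular* if it has the following properties.

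(R1) For $\varphi\in B$ we have $|\nu(\varphi)|\le CN^{-1/2}\|\varphi\|_B$, and for every $\varepsilon>0$

$$|\nu(\varphi)|\le\varepsilon\tau\|\varphi\|_B+C_\varepsilon\big(h^r\|\varphi\|_2+\tau\|\varphi\|_\infty\big).$$

(R2) $\|\Pi_b\Xi\|_2\le\omega(b)\tau$ for $b>0$, where $\omega$ is finite, independent of $N$, and tends to zero as $b\to\infty$.

(R3) For $\varphi\in\mathcal S_0$, the pair $(Y,\langle\Xi^h,\varphi\rangle/\tau)$ converges in law to $(Y,\sigma(Y)\|A\varphi\|_2Z)$, with $Z$ standard normal and independent of $Y$.

**Lemma 3:** For infinitely many $N$, let $\mathcal A_N$ be sets of samples whose probabilities are bounded away from zero. Then there is a regular sequence whose member of size $N$ lies in $\mathcal A_N$.

*Proof:* We use [20], lemma 3.4.2. For a class of functions bounded by $M$, with $L_2(g\,dx)$-norms below $\delta$ and bracketing entropy integral $I$ up to $\delta$, it gives

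$$E\sup|\nu(\varphi)|\le C\big(N^{-1/2}I+MI^2/(N\delta^2)\big),$$

in outer expectation if necessary. In the unit ball of $B$, (B2) gives $I\le C\delta^{1-d/(2r)}$.

Let $U$ be the supremum of $|\nu(\varphi)|$ over that ball. Let $U_i$ be the supremum under the further restrictions $\|\varphi\|_2\le2^{-i}h^r$ and $\|\varphi\|_\infty\le4^{-i}$. Since $d\le r$, we obtain $EU\le CN^{-1/2}$ and $EU_i\le C2^{-i/2}\tau$. By independence and (B3),

$$E\|\Pi_b\Xi\|_2^2\le CN^{-1}\sup_x\|\Pi_bk(x,\cdot)\|_2^2\le C\tau^2b^{d-2r}.$$

Consequently

$$Q:=N^{1/2}U+\tau^{-1}\sum_{i\ge0}2^{i/4}U_i+\tau^{-1}\sum_{i\in\mathbb Z}2^{i(r-d/2)-|i|/4}\|\Pi_{2^i}\Xi\|_2$$

has bounded expectation. A bound on $Q$ implies (R1) by homogeneity, and (R2) because $r-d/2\ge1/2$.

For $\varphi\in\mathcal S_0$ let $\varphi^{(y)}$ be the periodization of $h^{-d}\varphi((\cdot-y)/h)$. Then

$$\langle\Xi^h,\varphi\rangle/\tau=h^{-r}\,\nu\big(\beta\,(A\varphi)^{(Y)}/g\big)+\tau^{-1}\nu\big(S\varphi^{(Y)}/g\big).$$

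By compactness, $\|Se^{i\xi\cdot}\|_2=o(|\xi|^{-r})$. The mean square of the last term, over the data and $Y$, is therefore at most

$$C\tau^{-2}N^{-1}\sum_\xi|\hat\varphi(h\xi)|^2\|Se^{i\xi\cdot}\|_2^2=o(1).$$

For fixed $Y=y$, the first term is a sum of independent centred variables of size $O(h^r)$. Its variance tends to $\sigma(y)^2\|A\varphi\|_2^2$ at Lebesgue points of $\sigma^2$, and the covariance for two distinct points tends to zero.

Apply the central limit theorem at two independent copies of $Y$. It shows that the $Y$-average of a bounded Lipschitz function of the pair in (R3) has the required limiting mean, and variance tending to zero. So (R3) holds in probability for each $\varphi$.

We can therefore choose samples in $\mathcal A_N$ along which $Q$ is bounded and (R3) holds for a countable family of $\varphi$ whose transforms are dense on every annulus. By (R2) and (4.1), it then holds for all $\varphi$. ∎

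Thus convergence along every regular sequence implies convergence in probability. Since the index $n=n_N$ will be arbitrary, data-dependent stopping is included. In the proofs below a regular sequence is fixed, and $Y$ is the only source of randomness at finite $N$.

We write $u_j:=Kf_j-g$, $\delta_j:=\|u_j\|_2$, $D(q,f):=\int q\ln(q/f)$, and $\psi(z):=z-\ln(1+z)$.

**Lemma 4:** For probability measures $\mu$, probability densities $q\in L_2$, and $0\le n'<n$:

i) $\Lambda(\mu)\le C\tau-c\|u_\mu\|_2^2$. In particular, $\|u_{\mu^\circ}\|_2\le Ch^r$.

ii) $\|f_n-f_{n'}\|_1^2\le2(n-n')\big(\Lambda(f_n)-\Lambda(f_{n'})\big)$.

iii) $\sum_{n'\le j<n}\big(\Lambda(q)-\Lambda(f_j)\big)\le D(G(q),f_{n'})-D(G(q),f_n)$.

iv) $\Lambda(f_n)\ge-C/n$, $\quad\delta_n^2\le C(\tau+1/n)$, $\quad\sum_{j<n}\delta_j^2\le C(1+n\tau)$.

*Proof:* Since $\int u_\mu=0$,

$$\Lambda(\mu)=-\int g\,\psi(u_\mu/g)+\nu\big(\ln(K\mu/g)\big).\tag{4.2}$$

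By (a) and (B1), $\ln(K\mu/g)$ is bounded in $B$. Point (i) follows from (R1) and $\Lambda(\mu^\circ)\ge\Lambda(f^*)=0$.

Jensen's inequality gives $\ln(Kf_{j+1}/Kf_j)\ge K(f_j\ln T(f_j))/Kf_j$. Integration against $P_N$ yields $\Lambda(f_{j+1})-\Lambda(f_j)\ge D(f_{j+1},f_j)$, as in [1]. Pinsker's inequality and the Cauchy–Schwarz inequality give (ii).

Point (iii) is a form of an inequality of Csiszár and Tusnády [6]. The quotient $T(f_j)(y)/T(q)(y)$ is the mean of $Kq/Kf_j$ under the probability measure proportional to $k(\cdot,y)P_N/Kq$. Apply Jensen's inequality and integrate against $G(q)$. This gives

$$\int G(q)\ln T(f_j)\ge\Lambda(q)-\Lambda(f_j)+D(G(q),q),$$

and the sum over $j$ telescopes.

Taking $q=f^*$ gives $\sum_{j<n}\Lambda(f_j)\ge-C$. Together with (i) and the monotonicity of $\Lambda(f_j)$, this proves (iv). ∎

We call a uniformly bounded sequence of functions $w_N$ *slow* if $\int w_Nm_N\to0$ whenever $m_N\to0$ weakly in $L_1$. Such $m_N$ are uniformly integrable. Hence, by (B2), bounded sequences in $B$ are slow, and in particular $\|Km_N\|_\infty\to0$. A slow sequence is invisible at the scale $h$: for fixed $\varepsilon>0$ and $\varphi\in\mathcal S_0$,

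$$\|w_N-w_N*\kappa_{\varepsilon h}\|_1\to0,\qquad E|\langle w_N^h,\varphi\rangle|\to0.\tag{4.3}$$

This follows by duality, since $F_N-F_N*\kappa_{\varepsilon h}$ and $F_N*\varphi_h$ tend weakly to zero whenever $|F_N|\le1$.

**Lemma 5:** Put $\lambda_n:=\sum_{j<n}u_j/Kf_j$ and $J_n:=\int\theta_n(f_n-f^*)$. Then

$$\theta_n=n\Xi-K^*\lambda_n+w_n,\tag{4.4}$$

where $\|\lambda_n\|_2^2\le Cn(1+n\tau)$ and $\|w_n\|_\infty+J_n\le C(1+n\tau)$. If $n=n_N$ and $n\tau$ is bounded, then $w_n$ is slow.

*Proof:* For any probability measure $\mu$,

$$T(\mu)-1=\Xi-K^*(u_\mu/K\mu)+R(\mu),\qquad R(\mu):=K^*\big((1/K\mu-1/g)\,\nu\big).\tag{4.5}$$

Apply (R1) to the products of $1/K\mu-1/g$ with $k(\cdot,y)$ and with $Km$. We obtain

$$\|R(\mu)\|_\infty\le C\big(\tau+h^r\|u_\mu\|_2\big),\qquad
\Big|\int R(\mu)\,m\Big|\le C\varepsilon\tau\|m\|_1+C_\varepsilon\big(\tau+h^r\|u_\mu\|_2\big)\|Km\|_\infty.\tag{4.6}$$

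Equation (4.4) holds with

$$w_n=\theta_0+\sum_{j<n}R(f_j)-\sum_{j<n}\psi(T(f_j)-1).$$

Lemma 4(iv) gives the bound on $\lambda_n$, and also $h^r\sum_{j<n}\delta_j\le C(1+n\tau)$. By (4.6), the first sum is at most $C(1+n\tau)$ in absolute value, and it is slow when $n\tau$ is bounded. The fixed function $\theta_0$ is slow as well.

For the second sum put $a_j:=-K^*(u_j/Kf_j)$. Then $\|a_j\|_B\le C\delta_j$, and $1+a_j=K^*(g/Kf_j)$ lies between positive constants. So (B1) gives $\|\psi(a_j)\|_B\le C\delta_j^2$. By (R1), $\|T(f_j)-1-a_j\|_\infty\le CN^{-1/2}$. Hence the second sum differs from $\sum\psi(a_j)$, whose norm in $B$ is at most $C(1+n\tau)$, by at most

$$C\Big(N^{-1/2}\sum_{j<n}\delta_j+n/N\Big)\le Ch^{d/2}(1+n\tau).$$

This proves the statements on $w_n$. Finally,

$$J_n=n\,\nu(u_n/g)-\int\lambda_nu_n+\int w_n(f_n-f^*),\tag{4.7}$$

and each term is at most $C(1+n\tau)$, by (R1) and lemma 4(iv). ∎

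**Remark:** Since $J_n=\int f^*\theta_n(e^{\theta_n}-1)$, we have $\|\theta_n\|_1\le C(1+n\tau)$. For fixed $t_0$, the iterates with $n\tau\le t_0$ are uniformly integrable.

## 5. ON THE CONVERGENCE IN THE CRITICAL CASE

**Theorem 2:** Assume (a)–(c). Let $n=n_N$, which may depend on the data, satisfy $n\tau\to t\in(0,\infty)$ in probability. Then the conditional law, given the data, of

$$\big(Y,\ f_n(Y+h\,\cdot)/f^*(Y)\big)\in\mathbb T\times L_{1,\rm loc}(\mathbb R^d)$$

converges weakly, in probability, to the law of

$$\big(Y,\ \exp\Theta_{t/\gamma(Y)}(\cdot/\ell(Y))\big),$$

where $\Theta$ is the solution in theorem 1, taken independent of $Y$.

**Remark:** The local unit of length is $H=h\ell(y)$, and the local time is $n/(Nf^*(y)H^d)$. Speckle therefore develops when the number of iterations is comparable with the expected number of events originating in a cube of side $H$. The starting function does not enter the limit.

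For the proof we need one more lemma.

**Lemma 6:**

i) Let $X_N=t_N\Xi/\tau-K^*\lambda_N+w_N$. Suppose that $t_N$, $h^r\|\lambda_N\|_2$ and $\|X_N\|_1$ are bounded and that $w_N$ is slow. Then $X_N^h$ is tight in $L_{1,\rm loc}$.

ii) For fixed $\varphi\in\mathcal S_0$, uniformly in $\lambda,m\in L_2$,

$$E\big|\langle(K^*\lambda)^h,\varphi\rangle-h^r\beta(Y)\langle\lambda^h,A\varphi\rangle\big|=o(h^r)\|\lambda\|_2,$$

$$E\big|\langle(Km)^h,\varphi\rangle-h^r\beta(Y)\langle m^h,A^*\varphi\rangle\big|=o(1)\|m\|_{(-r)}.$$

*Proof:* i) By (b), $K^*$ is bounded from $L_2$ to $H^r$. With (R2) and (4.3), this gives

$$\limsup_N\|X_N-X_N*\kappa_{\varepsilon h}\|_1\le C\big(\omega(1/\varepsilon)+\varepsilon^r\big).$$

For fixed $\varepsilon$, the fields $X_N^h*\kappa_\varepsilon$ have bounded expected $C^1$-norm on each cube, so they are tight. This proves (i).

ii) Insert $K=\beta A+S$. By compactness, the norms of $\Pi_bS:H^{-r}\to L_2$ and $\Pi_bS^*:L_2\to H^r$ tend to zero for fixed $b$. By (4.1), the terms containing $S$ have the stated size.

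For the other terms use $\langle(AF)^h,\varphi\rangle=h^r\langle F^h,A^*\varphi\rangle$ and its adjoint. Any bounded measurable factor $a$, such as $\beta$, can be frozen at $Y$, because

$$E\big|\langle(aF)^h-a(Y)F^h,\varphi\rangle\big|\le\|F\|_2\int|\varphi(s)|\,\|a(\cdot+hs)-a\|_2\,ds=o(1)\|F\|_2.\tag{5.1}$$

This proves (ii). ∎

*Proof of theorem 2:*

*Step 1: compactness.* For $t>0$ put $\theta^N_t:=\theta^h_{\lceil t/\tau\rceil}$ and $\rho_t^N:=\exp\theta_t^N$. By lemmas 5 and 6(i), every subsequence has a further subsequence along which $(Y,(\theta_t^N)_{t\in\mathbb Q_+})$ converges in law. By uniform integrability, the $\rho_t^N$ converge jointly with them in $L_{1,\rm loc}$.

Since $Y+hs$ is again uniform, the limit law is invariant under translations of the fields which leave $Y$ fixed. This defines our space $\Omega$. Bounded measurable functions of $Y$ may be included in the convergence, because the law of $Y$ is fixed. Pairings with Schwartz functions converge too, because the fields are stationary with bounded first moments.

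Lemma 4 gives

$$\|f_n-f_{n'}\|_1^2\le C(n-n')(\tau+1/n').\tag{5.2}$$

Hence the limit $\rho_t$ extends to all $t>0$, continuously in $L_1(\Omega)$, and $\rho_t^N$ converges jointly to it for every $t$. The family $\theta_t^N$ is tight for every $t$. So $\rho_t>0$, and $\theta_t^N$ converges to $\theta_t:=\ln\rho_t$, with

$$E|\theta_t|\le C(1+t).\tag{5.3}$$

*Step 2: the limit is a stationary solution.* Write $\rho_j:=f_j/f^*$. Uniformly for $j\tau\le t_0$, uniform integrability gives

$$E\big|\langle(f_j-f^*)^h-f^*(Y)(\rho_j^h-1),\varphi\rangle\big|\to0\tag{5.4}$$

for every integrable $\varphi$.

Let $n=\lceil t/\tau\rceil$. By (b) and lemma 4(iv), for fixed $L$ and large $N$,

$$\|(f_n-f^*)*\kappa_{Lh}\|_2\le C(Lh)^{-r}\delta_n\le CL^{-r}(1+1/t)^{1/2}.$$

Letting $N\to\infty$ and then $L\to\infty$, we find $\overline{\rho_t}=1$.

For $\varphi\in\mathcal S_0$, lemma 6(ii) and (5.4) give

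$$h^{-r}\langle u_n^h,\varphi\rangle=\beta(Y)f^*(Y)\langle\rho_n^h,A^*\varphi\rangle+o(1),$$

where, as below, the error is measured in the mean. By (4.1) and Fatou's lemma,

$$\|\langle\rho_t,A^*\varphi\rangle\|_\Omega^2\le C(1+1/t)\|\hat\varphi\|_\infty^2.$$

Let $e_t$ be a weak limit point in $L_2(\Omega)$ of $\langle\rho_t,A^*(\kappa_\varepsilon-\kappa_{1/\varepsilon})\rangle$ as $\varepsilon\to0$. It has spatial mean zero, satisfies $e_t=A\rho_t$, and obeys the bound required in section 3.

It remains to verify the equation. Apply the first formula of lemma 6(ii) with $\lambda=u_j/Kf_j$. Then replace $\lambda$ by $u_j/g$, at a cost $O(\delta_j^2)$ in $L_1$, and freeze $1/g$ by (5.1). The second formula and (5.4) now give

$$\langle(K^*(u_j/Kf_j))^h,\varphi\rangle=\tau\,(\sigma^2f^*)(Y)\,\langle\rho_j^h,A^*A\varphi\rangle+o(h^r\delta_j+\tau)+O(h^r\delta_j^2).$$

By lemma 4(iv), the errors sum to $o(1)$ over $j<n$. From (4.4) and (4.3) we conclude that

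$$\langle\theta_t^N,\varphi\rangle+(\sigma^2f^*)(Y)\;\tau\sum_{j<n}\langle\rho_j^h,A^*A\varphi\rangle=t\,\langle\Xi^h,\varphi\rangle/\tau+o(1).\tag{5.5}$$

The Riemann sum converges jointly to $\int_0^t\langle\rho_{t'},A^*A\varphi\rangle\,dt'$. This follows from (5.2) away from time zero, and from $\|\rho_j\|_1\le C$ near time zero.

By (5.5), the limit of the left-hand side is proportional to $t$. We define $W$ by writing this limit as $t\sigma(Y)\langle W,A\varphi\rangle$. Then $W$ is linear and commutes with translations. By (R3), it is a white noise independent of $Y$. Thus $\theta$ is a stationary solution of (3.1) with coefficients $\sigma(Y)$ and $f^*(Y)$.

*Step 3: existence in theorem 1.* Take $f^*=f_0=1$ and

$$k(x,y)=1+\varepsilon_0\sum_{\xi\ne0}\alpha(\xi)e^{i\xi\cdot(x-y)}$$

with $\varepsilon_0>0$ small. For $r>d$, the dyadic blocks of the sum have $L_1$-norm $O(2^{-jr})$. For $r=d=1$, the sum is a sawtooth, of which we take the upper semicontinuous version. So (a)–(c) hold, and steps 1 and 2 produce a solution with constant coefficients.

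By homogeneity, the substitution

$$\theta_t(s)=\Theta_{t/\gamma}(s/\ell),\qquad W=\ell^{-d/2}W'(\cdot/\ell)\tag{5.6}$$

relates the equation with unit coefficients and noise $W'$ to the equation with coefficients $\gamma^{-1}\ell^{d/2-r}$ and $\gamma^{-1}\ell^{-2r}$ in its two terms. By (2.2), these are $\sigma$ and $\sigma^2f^*$. This yields $\Theta$ and completes the proof of theorem 1.

*Step 4: identification.* In the general case, define $W'$ by (5.6) with $\ell=\ell(Y)$ and $\gamma=\gamma(Y)$. It is a white noise independent of $Y$. Let $\Theta$ be the corresponding function of $W'$, in a version jointly measurable in time. Then (5.6) defines a second stationary solution on $\Omega$, which equals $\theta$ by theorem 1.

The limit law is therefore the same for all subsequences. By (5.2), we may replace $\lceil t/\tau\rceil$ by any $n$ with $n\tau\to t$. By uniform integrability, we may replace $f^*(Y+h\,\cdot)$ in the denominator by $f^*(Y)$. Lemma 3 completes the proof. ∎

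The next result shows that the log-normal approximation of [9] does not describe fully developed speckle.

**Theorem 3:** For every $t>0$, the law of $\Theta_t(0)$ has no atoms. For $t\ge2$,

$$ct\le E|\Theta_t|\le Ct,\qquad E\big(\Theta_te^{\Theta_t}\big)\le C\ln t.$$

In particular, $e^{\Theta_t(0)}$ is not log-normal when $t$ is large.

*Proof:* The absence of atoms and the lower bound follow from lemma 2 and the remark after it. The upper bound is (5.3).

By (3.4) and the same identity for the noise,

$$\Theta_t=\Theta_t*\kappa+t\,\Gamma*W-\Gamma*p_t.$$

Since $2r-d\ge1$, Plancherel's theorem gives $\|(1+|s|)^d(\Gamma(s+z)-\Gamma(s))\|_2\le C|z|^{1/4}$ for bounded $z$. Let $V$ be the Hölder seminorm of exponent $1/5$ of $\Theta_t$ on the unit cube. Then $EV\le Ct$. Indeed, use (5.3) for the first term, Kolmogorov's criterion for the Gaussian term, and the Cauchy–Schwarz inequality with $\|p_t\|_\Omega\le Ct$ for the last.

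Let $M$ be the integral of $\rho_t=e^{\Theta_t}$ over the unit cube, and let $\zeta$ be the standard Gaussian density. Since $\hat\zeta/\alpha$ is bounded, (3.2) and $A\rho_t=e_t$ give $\|\rho_t*\zeta-1\|_\Omega\le C$. Hence $EM^2\le C$.

The function $\Theta_t$ stays within 1 of its maximum over the cube on a subset of volume at least $c(1+V)^{-5d}$. That maximum is thus at most $C+\ln M+5d\ln(1+V)$, and

$$E\big(\Theta_te^{\Theta_t}\big)\le E\big[M\,(C+\ln M+5d\ln(1+V))\big]\le C\ln t.$$

A log-normal variable $e^\Theta$ with mean 1 satisfies $E(\Theta e^\Theta)=-E\Theta$. Here $-E\Theta_t\ge E|\Theta_t|-2\ge ct-2$, so this equality fails for large $t$. ∎

## 6. ON THE NUMBER OF ITERATIONS

Put $\Phi(t):=E|e^{\Theta_t}-1|$ and

$$\mathcal E(t):=\int f^*(y)\,\Phi\big(t/\gamma(y)\big)\,dy\quad(0<t<\infty),\qquad\mathcal E(0):=0,\qquad\mathcal E(\infty):=2.$$

**Theorem 4:** Assume (a)–(c).

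i) $\mathcal E$ is continuous on $[0,\infty]$, and $0<\mathcal E<2$ on $(0,\infty)$. For every sequence $n_0=n_0(N)\to\infty$,

$$\sup_{n\ge n_0}\big|\,\|f_n-f^*\|_1-\mathcal E(n\tau)\,\big|\to0\quad\text{in probability}.$$

ii) The quantity $h^{-r}\|K\mu^\circ-g\|_2$ and its reciprocal are bounded in probability. For any index $n=n_N$, possibly data-dependent,

$$h^{-r}\|Kf_n-K\mu^\circ\|_2\to0\ \text{ in probability}\iff n\tau\to\infty\ \text{ in probability}.$$

**Corollary:** Let a stopping index $n$ tend to infinity in probability. Then $\|f_n-f^*\|_1\to0$ exactly when $n/N^{2r/(2r+d)}\to0$, and $\|f_n-f^*\|_1\to2$ exactly when $n/N^{2r/(2r+d)}\to\infty$. All limits are in probability.

The corollary is immediate from (i). To prove the theorem we first examine the likelihood near its maximum.

**Lemma 7:** Let $\mu,\mu'$ be sequences of probability measures with $\|u_\mu\|_2+\|u_{\mu'}\|_2=O(h^r)$.

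i) For every $\varepsilon>0$,

$$\limsup\tau^{-1}|\Lambda(\mu)-\Lambda(\mu')|\le\varepsilon+C_\varepsilon\limsup h^{-r}\|K\mu-K\mu'\|_2.$$

ii) $\|K\mu-K\mu^\circ\|_2^2\le C\big(\Lambda(\mu^\circ)-\Lambda(\mu)\big)+o(\tau)$.

iii) For small $\varepsilon>0$ there are probability densities $q$ with $\|q\|_2\le C_\varepsilon$ and $\|Kq-K\mu\|_2\le C\varepsilon^{1/2}h^r$.

*Proof:* By (b), $\mu$ and $\mu'$ converge weakly to $f^*$. It follows that $u_\mu$ and $u_{\mu'}$ tend to zero uniformly. For $r>d$, this is due to the equicontinuity of the $k(x,\cdot)$. For $r=d=1$, it is due to their bounded variation and the uniform convergence of the distribution functions.

i) The first terms in (4.2) for $\mu$ and $\mu'$ differ by at most $Ch^r\|K\mu-K\mu'\|_2$. For the second terms, apply (R1) to $\ln(K\mu/K\mu')$.

ii) The function

$$\varphi:=\ln\tfrac12(K\mu+K\mu^\circ)-\tfrac12\ln K\mu-\tfrac12\ln K\mu^\circ$$

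lies between two positive multiples of $(K\mu-K\mu^\circ)^2$. It is bounded in $B$, tends to zero uniformly, and has $L_2$-norm $o(h^r)$. Hence $\nu(\varphi)=o(\tau)$ by (R1). Since $\mu^\circ$ is a maximizer, $\int\varphi\,dP_N\le\frac12(\Lambda(\mu^\circ)-\Lambda(\mu))$. This proves (ii).

iii) Let $\zeta$ again be the Gaussian density. By (b), $\|\mu*\zeta_h\|_2\le C$. For $b\le1$ we have $\zeta_{bh}*\zeta_{bh}\le b^{-d}\,\zeta_h*\zeta_h$ pointwise. As $\mu\ge0$, this gives

$$\|\mu*\zeta_{bh}\|_2^2\le Cb^{-d}.$$

Sum over dyadic values of $b$. The part of $\mu$ with frequencies above $1/(\varepsilon h)$ then has $H^{-r}$-norm at most $C\varepsilon^{r-d/2}h^r\le C\varepsilon^{1/2}h^r$. The same is true of $f^*$. On the remaining frequencies, the Fourier transform of $\zeta_{\varepsilon^2h}$ is $1+O(\varepsilon^2)$. With $m:=\mu-f^*$ we therefore have

$$\|m*\zeta_{\varepsilon^2h}-m\|_{(-r)}\le C\varepsilon^{1/2}h^r.$$

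Put $z:=f^*-f^*\!*\zeta_{\varepsilon^2h}$ and

$$q:=\varepsilon f^*+(1-\varepsilon)\big(\mu*\zeta_{\varepsilon^2h}+z*\kappa_{\varepsilon h}\big).$$

Since $\|z*\kappa_{\varepsilon h}\|_\infty\le C\|\kappa-\kappa*\zeta_\varepsilon\|_1\le C\varepsilon^2$, the function $q$ is a probability density for small $\varepsilon$, and $\|q\|_2\le C_\varepsilon$. Moreover,

$$q-\mu=-\varepsilon m+(1-\varepsilon)\big[(m*\zeta_{\varepsilon^2h}-m)-(z-z*\kappa_{\varepsilon h})\big].$$

As $z$ is bounded, $\|z-z*\kappa_{\varepsilon h}\|_{(-r)}\le C(\varepsilon h)^r$. Assumption (b) gives the claim. ∎

*Proof of theorem 4:* We first show that, along a regular sequence,

$$n\to\infty,\quad n\tau\to t\in[0,\infty]\qquad\Longrightarrow\qquad\|f_n-f^*\|_1\to\mathcal E(t).\tag{6.1}$$

*The case $0<t<\infty$.* This follows from the proof of theorem 2 and uniform integrability.

*The case $t=0$.* Here $\sum_{j<n}\delta_j^2\le C$. So there is an index $j\in[\sqrt n,n)$ with $j\delta_j^2\le C/\ln n$.

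Consider (4.7) for this $j$. The first term is $O(j\tau+jh^r\delta_j)=o(1)$, and the second is $O(\sqrt j\,\delta_j)=o(1)$. The sequence $f_j-f^*$ is uniformly integrable and tends to zero in $H^{-r}$, hence weakly in $L_1$. As $w_j$ is slow, the third term also tends to zero. Thus $J_j\to0$, and so $\|\theta_j\|_1\to0$.

By (R1), $T(f^*)=1+\Xi\to1$ uniformly, and therefore $D(G(f^*),f_j)\to0$. Points (i) and (iii) of lemma 4 give

$$D(G(f^*),f_n)\le D(G(f^*),f_j)+Cn\tau\to0.\tag{6.2}$$

Pinsker's inequality gives $\|f_n-f^*\|_1\to0$.

*The case $t=\infty$.* Take $q$ from lemma 7(iii) with $\mu=\mu^\circ$. Lemma 4(iii) and monotonicity give $\Lambda(f_n)\ge\Lambda(q)-C_\varepsilon/n$. Let $N\to\infty$ and then $\varepsilon\to0$. By points (i) and (ii) of lemma 7,

$$\Lambda(\mu^\circ)-\Lambda(f_n)=o(\tau),\qquad\|Kf_n-K\mu^\circ\|_2=o(h^r).\tag{6.3}$$

Put $v:=(1-T(\mu^\circ))/\tau$. Differentiating $\Lambda$ at $\mu^\circ$ in the direction of a point mass shows that $v\ge0$. By concavity and (6.3),

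$$\int vf_n\le\tau^{-1}\big(\Lambda(\mu^\circ)-\Lambda(f_n)\big)\to0.$$

Write $\lambda:=u_{\mu^\circ}/K\mu^\circ$, so that $\|\lambda\|_2\le Ch^r$ and $\int\lambda g=-\int u_{\mu^\circ}^2/K\mu^\circ\le0$. By (R1),

$$\int vf^*=\tau^{-1}\int\lambda\,dP_N\le\tau^{-1}\nu(\lambda)\le C.$$

By (4.5) and (4.6), $-v=\Xi/\tau-K^*(\lambda/\tau)+w$ with $w$ slow. Lemma 6(i) shows that, along subsequences, $v^h$ converges in law to an integrable stationary field $X\ge0$.

By (4.1) and (b), the root mean square of $\langle(K^*(\lambda/\tau))^h,\varphi\rangle$ is at most $C\|\alpha\hat\varphi\|_\infty$. With (R3) and (4.3), this shows that $X$ satisfies (3.5). Hence $P(X=0)=0$. For $b>0$,

$$\limsup\int\min(f_n,f^*)\le\limsup\Big(\int_{\{v\le b\}}f^*+b^{-1}\int vf_n\Big)\le C\,P(X\le b).$$

Letting $b\to0$ gives $\|f_n-f^*\|_1\to2$. This proves (6.1).

We now prove (i). By theorem 3, $\Phi>0$, and $\Phi=2-2E\min(e^{\Theta_t},1)<2$. For continuity, let $t_i\in(0,\infty)$ tend to $t\in[0,\infty]$. By (6.1), we can choose increasing sample sizes in a regular sequence, and indices $n\ge i$, such that

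$$|n\tau-t_i|\le1/i,\qquad\big|\,\|f_n-f^*\|_1-\mathcal E(t_i)\big|\le1/i.$$

A second application of (6.1) gives $\mathcal E(t_i)\to\mathcal E(t)$. The uniform statement follows from (6.1), the compactness of $[0,\infty]$, and lemma 3.

We turn to (ii). The upper bound for $\|K\mu^\circ-g\|_2$ is in lemma 4(i). Suppose that this norm were $o(h^r)$ along a regular sequence. Then $\Lambda(\mu^\circ)=o(\tau)$ by lemma 7(i). Take $n'=\lceil\tau^{-1/2}\rceil$ and $n=\lceil1/\tau\rceil$. Lemma 4(iii) and (6.2) give

$$D(G(f^*),f_n)\le D(G(f^*),f_{n'})+n\Lambda(\mu^\circ)\to0,$$

which contradicts $\mathcal E(1)>0$.

The sufficiency of $n\tau\to\infty$ is (6.3). For the necessity, suppose that $n\tau\le t_0$ and $\|Kf_n-K\mu^\circ\|_2=o(h^r)$ along a regular sequence. Then $\Lambda(\mu^\circ)-\Lambda(f_n)=o(\tau)$ by lemma 7(i). By lemma 4(ii), the limit $\rho_t$ constructed in section 5 is constant for $t\ge t_0$.

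Subtracting (3.1) at the times $t_0$ and $t_0+1$, we get $W=\sigma f^*e_{t_0}$ on $\mathcal S_0$. By (3.2), this means $\|\varphi\|_2\le C\|\hat\varphi\|_\infty$ for all $\varphi\in\mathcal S_0$, which is false. Lemma 3 completes the proof. ∎

## 7. THE MODEL PROBLEM

The example of [1] has the kernel $1_{\{y\le x\}}+\eta$ on the unit interval. We take $\eta>0$ and put $a(y):=1-y+\eta$. After the unknown and the iterates are multiplied by $a$, the kernel becomes

$$k(x,y)=\big(1_{\{y\le x\}}+\eta\big)/a(y),\qquad x,y\in[0,1).\tag{7.1}$$

Although the original problem is not periodic, the normalized one fits our setting.

**Theorem 5:** For $\eta>0$, the kernel (7.1) satisfies (a) and (b) with $r=d=1$, $\alpha(\xi)=1/(i\xi)$ and $\beta=1/a$.

*Proof:* Assumption (a) is checked directly. For $\lambda\in L_2$, the function

$$K^*\lambda(y)=\frac1{a(y)}\Big(\int_y^1\lambda+\eta\int_0^1\lambda\Big)$$

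has the same value $\int_0^1\lambda$ at both end points. So $K^*$ maps $L_2$ into $H^1(\mathbb T)$. It is an isomorphism, with inverse $F\mapsto-(aF)'$ on $(0,1)$. The two-sided bound in (b) follows by duality. Finally,

$$\big(K^*\lambda-A^*(\lambda/a)\big)'=\frac{K^*\lambda}{a}-\int_0^1\frac\lambda a,$$

and the right-hand side is a compact operator on $L_2$. Hence $S^*$, and with it $S$, is compact. ∎

For the solution considered in [1], which equals 1 before normalization, (2.2) gives

$$h\ell(y)=\Big(\frac{(\frac12+\eta)(y+\eta)}N\Big)^{1/3},\qquad\frac{\gamma(y)}\tau=(1-y+\eta)(y+\eta)^{1/3}\Big(\frac N{\frac12+\eta}\Big)^{2/3}.$$

These are the local units of speckle size and of iteration number. They confirm the order $m^2$, with $m=N^{1/3}$, suggested by the spectrum computed in [1].

**Remarks:**

i) In any dimension, (a) and (b) hold for the periodized Matérn kernels, whose Fourier coefficients are $(1+|\xi|^2)^{-r/2}$, $r>d$. Here $\alpha=|\xi|^{-r}$ and $\beta=1$. The point response proportional to $e^{-|x|}$ is the case $r=d+1$. In the plane it gives speckle of size $N^{-1/8}$ after about $N^{3/4}$ iterations.

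ii) More generally, (a) and (b) hold for every strictly positive, normalized kernel of an injective classical pseudodifferential operator on $\mathbb T$ of order $-r<-d$, with non-vanishing principal symbol $\beta(x)\alpha(\xi)$.

iii) Our results do not cover the limiting case $\eta=0$, solutions which touch zero, smooth kernels such as the Gaussian, or the Radon transform. Theorem 2 concerns a randomly chosen point and makes no assertion about a prescribed one.

In summary, under (a)–(c) the iteration has a single critical order, $N^{2r/(2r+d)}$. Any growing number of steps of smaller order recovers the density in $L_1$. At the critical order the iterate carries speckle whose law is given by (3.1). Only beyond this order does it reach the maximum likelihood fit, and by then its $L_1$ error has tended to the largest possible value.
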